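# Online Optimization of Pseudo-Linear Performance Measures: The Exact Adversarial Regret for F-measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for the $F$-measure are usually analyzed on i.i.d. data. For arbitrary sequences, it is known that payoffs in ratio form can make vanishing regret impossible, and the question of what can be guaranteed instead has remained open. We answer it for every $F_\beta$-measure and for the Jaccard index by computing the minimax regret exactly. For $F_1$ its value is $0.1147\ldots$: a weighted vote comes this close to the best of $N$ experts on every sequence, up to a term that vanishes with the number of positive examples, and no learner comes closer even with two experts. In contrast, every learner that is consistent on i.i.d. data has worst-case regret $1$. We also show that no constant fraction of the best value $F^\star$ can be guaranteed, and that the optimal power law as $F^\star\to0$ is $(F^\star)^2$. The analysis starts from the reduction of pseudo-linear measures to cost-sensitive classification. Since the right costs depend on the future, our learner competes at all costs at once, with a discount or a premium at each.

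## 1. Introduction

Prediction with expert advice provides guarantees that need no statistical assumption. If performance is measured by the number of errors, or by a fixed weighted sum of false positives and false negatives, a learner can asymptotically match the best expert on every sequence. When positive examples are rare, however, performance is usually reported by the $F$-measure. This measure is a ratio, so the value of a decision depends on examples that have not arrived yet.

For example, suppose that a stream starts with 10,000 indistinguishable items, of which 100 are positive. One expert flags all of them and another flags none. The first is ahead, with $F_1\approx0.02$ against $0$. Now 1,000 obvious positives arrive, and both experts flag them. The first expert ends with $F_1\approx0.18$ and the second with $F_1\approx0.95$. Their ranking has been reversed by examples on which they agree.

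Puthiya Parambath, Usunier and Grandvalet (2015) identified the structure behind this effect. The level sets of the $F$-measure are hyperplanes, so reaching a level $t$ is a cost-sensitive classification problem whose costs depend on $t$. In batch learning, one can solve this problem for a grid of levels and keep the best solution. An online learner must act before it knows which level will matter.

Our goal is to determine the price of this ignorance. We give a reduction that turns a single inequality between cost-sensitive gains into an online guarantee. With a suitable choice of this inequality, the guarantee meets our lower bound exactly. The same reduction gives a multiplicative guarantee with the optimal exponent.

Section 2 defines the problem and reviews earlier work. Section 3 presents the reduction, the minimax regret and the multiplicative bounds. Section 4 relates them to repeated games with variable stage duration, and Section 5 concludes. All proofs are in Appendix A.

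## 2. Background and Related Work

We first describe the measures and the online protocol, and then the known results.

### 2.1 Notation and Basic Definitions

Fix $a,b\in(0,1]$. For a sequence of binary predictions with $tp$ true positives, $fp$ false positives and $fn$ false negatives, let

$$F=\frac{tp}{tp+a\,fp+b\,fn}.$$

The $F_\beta$-measure corresponds to $a=1/(1+\beta^2)$ and $b=\beta^2/(1+\beta^2)$. The Jaccard index corresponds to $a=b=1$. We write $v_+=\max(v,0)$.

In round $n$, the learner sees the advice $z_{n,1},\dots,z_{n,N}\in\{0,1\}$ of $N$ experts. It chooses $x_n\in[0,1]$, predicts $\hat y_n=1$ with probability $x_n$, and observes the label $y_n\in\{0,1\}$. Advice and labels come from an adversary who knows the past but does not see the current random draw.

After $n$ rounds, $P_n$ is the number of positive labels, $F_n$ is the learner's measure, $D_n\ge bP_n$ is its denominator, and $F_n^\star$ is the largest measure among the experts.

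A *curve* is a continuous nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$. It is *attainable* if some learner ensures, against every adversary,

$$\liminf_{n\to\infty}\big(F_n-g(F_n^\star)\big)\ge0\quad\text{almost surely on }\{P_n\to\infty\}.$$

The *minimax regret* is the infimum of the numbers $\delta\ge0$ for which $(t-\delta)_+$ is attainable.

### 2.2 Related Work

Linearizing a ratio at a given level goes back to fractional programming (Dinkelbach, 1967). Puthiya Parambath et al. (2015) turned it into a reduction to cost-sensitive classification that holds for any data set and any class of classifiers. This absence of assumptions is what makes the reduction usable against an adversary. Related batch results were obtained by Lipton et al. (2014), Koyejo et al. (2014) and Narasimhan et al. (2022).

Online and stochastic algorithms for the $F$-measure were given by Busa-Fekete et al. (2015), Narasimhan et al. (2015) and Liu et al. (2018), with guarantees for i.i.d. data. Yan et al. (2017) run several cost-sensitive learners in parallel. Kar et al. (2014) obtain worst-case regret bounds for convex surrogates of non-decomposable losses. Kotłowski et al. (2024) treat general functions of the confusion matrix on i.i.d. data. They also show that an adversary can force regret $1/36-o(1)$ for one particular concave utility.

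The closest work is that of Mannor and Shimkin (2008), who study repeated games in which the payoff is total reward divided by total duration. They prove that vanishing regret is impossible in general, derive weaker guarantees from approachability and calibration, and leave open what the optimal guarantee is. To our knowledge, neither the minimax regret nor the optimal multiplicative guarantee was known for any $F_\beta$-measure.

Several of our tools are standard. The reduction is an instance of approachability (Blackwell, 1956) in response-based form (Bernstein and Shimkin, 2015). Its updates are those of Prod (Cesa-Bianchi et al., 2007), mixed over learning rates (Koolen and van Erven, 2015) and analyzed as in defensive forecasting (Vovk et al., 2005). Lower bounds built from a common prefix and several continuations appear in Mannor et al. (2009), Immorlica et al. (2019) and Kotłowski et al. (2024). Our contribution consists of the inequalities that are fed to these tools and the adversaries that match them.

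## 3. Theoretical Framework and Analysis

We first express the level sets of $F$ as cost-sensitive problems. We then give the reduction and apply it to additive and multiplicative guarantees.

### 3.1 Level Sets and Cost-Sensitive Gains

A prediction $z$ on a label $y$ adds $zy$ to the numerator of $F$ and

$$\tau(z,y)=zy+az(1-y)+b(1-z)y$$

to its denominator. Define the *gain at level* $t$ by $G_t(z,y)=zy-t\,\tau(z,y)$. Then

$$F\ge t\iff\sum_n G_t(z_n,y_n)\ge0. \tag{1}$$

Up to a term that depends only on $y$, the gain charges $ta$ for a false positive and $1-t+tb$ for a false negative. For $F_\beta$, these are proportional to the costs $t$ and $1+\beta^2-t$ of Puthiya Parambath et al. (2015).

If the prediction and the label are independent with means $x$ and $\eta$, the expected gain is $G_t(x,\eta)$. Put

$$c=(1-b)\eta+a(1-\eta),\qquad \sigma=\eta/c .$$

Then $G_t(x,\eta)=c\,[x(\sigma-t)-bt\sigma]$. We call $\sigma$ the *score* of the example: flagging it pays exactly at the levels below $\sigma$. The score increases with $\eta$ from $0$ to $1/(1-b)$, and it is infinite only when $b=\eta=1$.

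### 3.2 Reduction to Simultaneous Cost-Sensitive Problems

No prediction is optimal at all levels. However, (1) depends only on the sign of the total gain. We may therefore multiply the experts' gains by any nonnegative factor, chosen separately at each level.

A *certificate* for a curve $g$ consists of a response $\xi:[0,1]\to[0,1]$ and a bounded multiplier $\lambda:[0,1]\to[0,\Lambda]$ such that

$$G_{g(t)}(\xi(\eta),\eta)\ \ge\ \lambda(t)\,G_t(z,\eta)\qquad\text{for all }t,\eta\in[0,1],\ z\in\{0,1\}.$$

For finite scores, this condition reads

$$\xi\,(\sigma-g)+b(\lambda t-g)\,\sigma\ \ge\ \lambda\,(\sigma-t)_+ . \tag{2}$$

When $b=1$, our responses equal $1$ near $\eta=1$, so the case of an infinite score follows by continuity.

Algorithm 1 keeps a weight $W_{i,t,j}$ for each resolution $i\ge1$, level $t\in\{2^{-i},2\cdot2^{-i},\dots,1\}$ and expert $j$. A triple is *active* in round $n$ if $D_{n-1}\ge2^i$, so at most $2Nn$ triples are active. The algorithm estimates no probabilities, and $\xi$ appears only in its analysis.

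**Algorithm 1** (weighted vote over levels and experts)

1. Set $B=1+\Lambda$ and $W_{i,t,j}=4^{-i}/N$.
2. In round $n$, compute the following sums over the active triples:
$$U=\sum2^{-i}W_{i,t,j}\,\lambda(t)\,t\,z_{n,j},\qquad V=\sum2^{-i}W_{i,t,j}\,g(t).$$
3. Predict $1$ with probability $x_n=\min(1,U/V)$, taking $x_n=1$ if $V=0$.
4. Observe $y_n$ and multiply each active weight by
$$1+\frac{2^{-i}}{B}\Big(\lambda(t)G_t(z_{n,j},y_n)-G_{g(t)}(\hat y_n,y_n)\Big).$$

**Proposition 1.** *Suppose that the curve $g$ has a certificate, and let $\varepsilon\in(0,1)$. Against every adversary, with probability at least $1-\varepsilon$, Algorithm 1 satisfies*

$$F_n\ge g\big((F_n^\star-2\rho_n)_+\big)-\frac{5(1+\Lambda)}{b^2}\rho_n,\qquad \rho_n=\sqrt{\frac{2+\ln(NP_n/\varepsilon)}{P_n}},$$

*for all $n$ with $P_n\ge1$. In particular, $g$ is attainable.*

The error depends on the number of positives and not on the number of rounds. The bound therefore remains meaningful under arbitrary class imbalance.

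### 3.3 The Minimax Regret

Our main result is stated in terms of

$$L=\min_{w>1}\ (w+1)\Big(1+\frac{2\sqrt{bw}}{w-1}\Big),\qquad \delta^\star=\frac1L . \tag{3}$$

**Proposition 2 (Minimax regret).** *For all $a,b\in(0,1]$ and $N\ge2$, the minimax regret equals $\delta^\star$. More precisely:*

*(i) The curve $(t-\delta^\star)_+$ has a certificate. With probability at least $1-\varepsilon$, Algorithm 1 ensures $F_n\ge F_n^\star-\delta^\star-67b^{-3}\rho_n$ for all $n$ with $P_n\ge1$.*

*(ii) Against every learner, an adversary with two experts can force $P_n\to\infty$ and $\limsup_n(F_n^\star-F_n)\ge\delta^\star$ almost surely.*

The constant does not depend on the weight $a$ of false positives or on the number of experts. Some values are given below.

| Measure | $F_{1/2}$ | $F_1$ | $F_2$ | Jaccard |
|---|---|---|---|---|
| $b$ | $1/5$ | $1/2$ | $4/5$ | $1$ |
| $\delta^\star$ (rounded) | $0.148$ | $0.115$ | $0.099$ | $0.092$ |

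Formula (3) balances two risks. Suppose that the stream opens with examples of score $w/L$, and that the learner flags a fraction $x$ of them. If undetectable positives follow, the final level is low and the learner should have flagged more. If obvious positives follow, the final level is high and it should have flagged fewer. These risks lead respectively to a lower and an upper limit on $x$:

$$x_0(w)=\Big(\frac{(w-1)_+}{w+1}\Big)^2,\qquad x_1(w)=\min\Big\{1,\frac{4bw}{(L-1-w)_+^2}\Big\},$$

where $x_1(w)=1$ for $w\ge L-1$. Definition (3) says that $x_0\le x_1$ everywhere, with equality at the minimizer.

The main work is to show that no other sequence is worse than these two. For this we use the following certificate. Let $w_0=2$ if $L\le6$ and $w_0=3$ otherwise, and set

$$x(w)=\begin{cases}x_0(w)&\text{if }w\le w_0\text{ and }x_1(w)<1,\\ x_1(w)&\text{otherwise,}\end{cases}\qquad \mu(s)=\sup_{v>0}\frac{x(v)\,(s-1-v)_+}{bv}. \tag{4}$$

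The response is $\xi=x(L\sigma)$. With $s=Lt$, the multiplier is $\lambda(t)=(s-1+L\mu(s))/s$ for $s>1$, and $0$ otherwise.

The certificate also has a consequence for batch learning, where $F$ is computed from expected counts.

**Corollary 3.** *Let $\eta(X)=\mathbb P(Y=1\mid X)$. For every distribution with $\mathbb P(Y=1)>0$, predicting $1$ with probability $\xi(\eta(X))$ gives a measure within $\delta^\star$ of the Bayes-optimal one. No fixed function of $\eta$ has a smaller worst-case gap.*

Thus $\delta^\star$ is also the exact price of an unknown covariate shift.

### 3.4 The Price of Consistency

One might hope for a learner that is optimal on i.i.d. data and has moderate regret elsewhere. The next result excludes this. Call a learner *consistent* if $F_n^\star-F_n\to0$ in probability whenever the advice is constantly $(1,0)$ and the labels are i.i.d. with mean in $(0,1)$. Any method that reaches the Bayes-optimal measure on all i.i.d. streams has this property.

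**Proposition 4.** *For every consistent learner and every $\gamma>0$, there are arbitrarily long streams, each made of two i.i.d. segments, on which the final regret exceeds $1-\gamma$ with probability tending to one.*

For $F_1$, giving up exact consistency therefore reduces the worst-case regret from $1$ to $0.115$.

### 3.5 Beyond Additive Regret

On hard tasks $F^\star$ may be smaller than $\delta^\star$, and Proposition 2 then gives nothing. A guarantee of the form $F\ge\alpha F^\star$ would be natural, but it is impossible for every $\alpha>0$. The correct dependence is quadratic.

**Proposition 5 (Square law).** *Let $N\ge2$.*

*(i) For every $0<C<4b$, the curve $C\min(t,t_0)^2$ is attainable for some $t_0>0$. For $F_\beta$, the curve $4b(1-b)t^2$ is attainable on all of $[0,1]$. In particular, $t^2$ is attainable for $F_1$.*

*(ii) No curve $g$ with $\liminf_{t\to0}g(t)/t^2>16b$ is attainable.*

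The response behind the curve $4b(1-b)t^2$ is probability matching, $\xi(\eta)=\eta$. The lower bound uses many phases, with scores that are roughly squared from one phase to the next, while two experts take turns. The proposition determines the exponent exactly and the leading constant within a factor of four.

## 4. Relationship to Games with Variable Stage Duration

The quantities $zy$ and $\tau(z,y)$ can be read as the reward and the duration of a stage. Apart from stages of zero duration, our problem is then a game of the type studied by Mannor and Shimkin (2008).

Their model has finite action sets, rewards $r(i,j)$ and durations $\tau(i,j)>0$. Let $R_n$ be the player's reward per unit time and $q_n$ the empirical distribution of the opponent's actions. A function $f$, called an *envelope*, is attainable if some strategy ensures $\liminf_n(R_n-f(q_n))\ge0$ almost surely against every opponent. Vanishing regret means attaining $R^\star(q)=\max_i r(i,q)/\tau(i,q)$. When this is impossible, one may ask for a greatest attainable envelope. A short level-set argument shows that there is none.

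**Proposition 6.** *For every $q_0$, some continuous attainable envelope satisfies $f(q_0)=R^\star(q_0)$. Hence an attainable envelope that dominates all the others can exist only if $R^\star$ is attainable.*

Any single level can be secured without loss, and the difficulty lies in securing several at once. An optimal guarantee must therefore refer to a criterion that trades the levels against each other. Propositions 2 and 5 treat the additive and the multiplicative criterion.

## 5. Conclusion

We determined the exact minimax regret of online prediction for all $F_\beta$-measures and the Jaccard index, and the optimal exponent of multiplicative guarantees. Both are attained by a weighted vote over the cost-sensitive problems that describe the level sets of the measure. We also showed that consistency on i.i.d. data is incompatible with any nontrivial worst-case regret.

The leading constant of the square law remains between $4b$ and $16b$. Our lower bounds concern the realized measure, and its expectation against an oblivious adversary may allow better guarantees. The minimax regret of general games with variable stage duration is also not determined here.

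## Appendix A. Proofs of Propositions and Corollaries

### Proof of Proposition 1

Write $\Delta_n^{t,j}(x,y)=\lambda(t)G_t(z_{n,j},y)-G_{g(t)}(x,y)$. Since $|G_t|\le1$, we have $|\Delta_n^{t,j}|\le B$, so the weights stay positive.

*The total weight is a supermartingale.* In round $n$, let $S(x,\eta)=\sum2^{-i}W_{i,t,j}\Delta_n^{t,j}(x,\eta)$, summed over the active triples. This function is affine in each argument, and the certificate gives $S(\xi(\eta),\eta)\le0$ for every $\eta$. By the minimax theorem, some $x^\circ\in[0,1]$ has $S(x^\circ,0)\le0$ and $S(x^\circ,1)\le0$.

Now $S(x,0)=a(xV-U)$, so $x_n$ is the largest $x\in[0,1]$ with $S(x,0)\le0$. Hence $x_n\ge x^\circ$. Since $S(\cdot,1)$ is nonincreasing, $S(x_n,1)\le0$ as well. The sum of all weights is therefore a nonnegative supermartingale, with initial value $\sum_i2^{-i}=1$. By Ville's inequality, with probability at least $1-\varepsilon$ it never exceeds $1/\varepsilon$. We work on this event.

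*Choice of a triple.* Fix $n$ and write $P,D,\rho$ for $P_n,D_n,\rho_n$. If $\rho>1/2$, the claim is trivial. Otherwise choose $i\ge1$ with $2^i\le1/\rho<2^{i+1}$. If $F_n^\star<2^{-i}$, the claim is again trivial. Otherwise let $j$ be a best expert and $t$ the largest level of resolution $i$ with $t\le F_n^\star$. Then $t\ge F_n^\star-2\rho$.

Let $\Delta_k=\Delta_k^{t,j}(\hat y_k,y_k)$. By (1),

$$D\,(g(t)-F_n)\le\sum_{k\le n}\Delta_k .$$

Since $t$ times the expert's denominator is at most its numerator, $\sum_k|G_t(z_{k,j},y_k)|\le2P$. Also $\sum_k|G_{g(t)}(\hat y_k,y_k)|\le D$. Thus $\sum_k|\Delta_k|\le2BD/b$.

*Inactive rounds.* These form an initial segment over which the learner's denominator is at most $2^i+1$. In every round, $\Delta_k\le\Lambda y_k+\tau(\hat y_k,y_k)\le(B/b)\,\tau(\hat y_k,y_k)$. The inactive rounds therefore contribute at most $2^{i+1}B/b$.

*Active rounds.* We use $W_{i,t,j}\le1/\varepsilon$, the inequality $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and $\Delta_k^2\le B|\Delta_k|$. They bound the contribution of the active rounds by

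$$2^iB\ln(4^iN/\varepsilon)+2^{-i}\sum_k|\Delta_k|.$$

Since $4^i\le P$ and $D\ge bP$, adding the two contributions gives

$$g(t)-F_n\le\frac Bb\Big(\frac{2^i\rho^2P}{D}+2^{1-i}\Big)\le\frac Bb\Big(\frac\rho b+4\rho\Big)\le\frac{5B\rho}{b^2}.$$

Attainability follows because $g$ is uniformly continuous and $\varepsilon$ is arbitrary. $\square$

### Proof of Proposition 2(i)

*Preliminary bounds.* From (3), $L>2+2\sqrt b$. Taking $w=2$ and $w=3$ in (3) gives

$$L\le3+6\sqrt{2b},\qquad L\le4+4\sqrt{3b}<11. \tag{5}$$

The function $x_1$ is nondecreasing and $x_1(1)<1$, so $x$ vanishes on $[0,1]$. Hence $\mu(s)\le(s-2)_+/b$ and $\lambda\le12/b$. The stated rate thus follows from Proposition 1 once (2) is verified.

For $v<s-1$ and $s<L$, we have $(L-1-v)^2\ge4(L-s)(s-1-v)$. Together with $x\le x_1$, this gives

$$\mu(s)\le\frac1{L-s}\qquad(s<L). \tag{6}$$

*Reduction to one inequality.* For $s\le1$ we have $g=\lambda=0$, and (2) is clear. Let $1<s\le L$, and write $w=L\sigma$, $x=x(w)$ and $\mu=\mu(s)$. Multiplied by $L$, condition (2) becomes

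$$x\,(w-s+1)+b\mu w\ge\lambda\,(w-s)_+ .$$

The left side is nonnegative by the definition of $\mu$, so we may assume $w>s$. Put

$$d=w-s,\qquad m=s(1+d)=w+(s-1)d\ \ge w .$$

After multiplication by $s$, the condition is

$$xm\ge(s-1)d+\mu\,(Ld-bws).$$

If $x=1$, it reads $w\ge\mu(Ld-bws)$. Since $L/w\ge1-b$, we have $Ld-bws\le w(L-s)$. The condition then follows from (6) when $s<L$, and it is immediate when $s=L$.

From now on $x<1$. Then $x_1<1$ on $[0,w]$, and $L-1-w>2\sqrt{bw}$. We prove the stronger inequality

$$xm\ge(s-1)d+\mu Ld. \tag{7}$$

Expanding both sides verifies the identity

$$x_0(w)\,m-(s-1)d=\frac{w\,(2s-w-1)^2}{(w+1)^2}. \tag{8}$$

As $x\ge x_0(w)$, this proves (7) for $s\le2$, where $\mu=0$. So let $h=s-2>0$. We need two further bounds.

First, $x_0'(v)=4(v-1)/(v+1)^3\le1/8$ for $v\ge3$, so

$$x_0(v)\le\frac14+\frac{v-3}8\qquad(v\ge3). \tag{9}$$

Second, for $v\ge1$,

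$$v(v+1)^2-17(v-1)=\Big(v-\frac74\Big)^2\Big(v+\frac{11}2\Big)+\frac{6v+5}{32}>0,$$

so $x_0(v)/v\le(v-1)/17$. If $s\le w_0+1$, the supremum in (4) involves only points where $x=x_0$. Since $(v-1)(s-1-v)\le h^2/4$, we obtain

$$\mu\le\frac{h^2}{68\,b}\qquad(s\le w_0+1). \tag{10}$$

**The range $L\le6$.** Here $w>2=w_0$, so $x=x_1(w)$. Put $e=w-2=h+d$ and $p=e/(L-3)$, so that $e/3\le p<1$. By (5), $72b\ge(L-3)^2$, and hence

$$x\ge\frac{w}{18(1-p)^2}. \tag{11}$$

*Case 1: $s\le3$.* Using $(1-p)^{-2}\ge1+2p+3p^2$, we get

$$x\ge A+\frac{wp^2}6,\qquad A=\frac{(2+e)(3+2e)}{54}.$$

We first show that $Am\ge(s-1)d$. If $e\ge1$, then $A\ge1/4+(e-1)/8\ge x_0(w)$ by (9), and (8) applies. If $e\le1$, then $m=(2+h)(1+e-h)\le2(1+e)$, so

$$\frac{(s-1)d}m=1-\frac wm\le\frac e{2(1+e)}\le A .$$

The last step is equivalent to $2e^3+9e^2-14e+6\ge0$, which holds because $9e^2-14e+6$ has no real root.

For the remaining term, use (10), $L/b\le432/(L-3)^2$, $h^2d\le4e^3/27$ and $w^2\ge8e$:

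$$\mu Ld\le\frac{16}{17}\,ep^2\le\frac{w^2p^2}6\le\frac{wp^2}6\,m .$$

*Case 2: $s>3$.* Since $L-s>1+d$, (6) gives $\mu L\le1+s/(1+d)$. So (7) holds if $x\ge1-(1+d)^{-2}$. By (11) and $1+d\le e<3$,

$$x\ge\frac38\Big(1+\frac d3\Big)\Big(1-\frac d2\Big)^{-2}\ge\frac38+\frac d2 .$$

This suffices, because the AM–GM inequality gives $(1+d)/2+(1+d)^{-2}\ge3\cdot16^{-1/3}>9/8$.

**The range $L>6$.** Here $w_0=3$. Put $u=1/(L-4)\in(1/7,1/2)$. By (5),

$$\frac Lb\le\frac{72L}{(L-3)^2}\le96u,$$

where the second inequality is equivalent to $(L-6)^2\ge0$. Thus (10) gives

$$\mu Ld\le\frac{24}{17}\,u\,h^2d\qquad(s\le4). \tag{12}$$

If $w>3$, put $f=w-3$. Then $fu<1$, and $48b\ge(L-4)^2$ yields

$$1>x=x_1(w)\ge\frac{3+f}{12(1-fu)^2}\ge\frac{3+f}{12(1-f/7)^2}. \tag{13}$$

The last expression increases on $[0,7)$ and equals $1$ at $f=7/3$. Hence $f<7/3$.

*Case 3: $w\le3$.* The right side of (8) is at least $wh^2/4$. Since $d\le w/3$, (12) gives $\mu Ld\le4wh^2/17$. This proves (7).

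*Case 4: $w>3$ and $s\le4$.* By (13), (9) and $7u>1$,

$$x-x_0(w)\ge f\Big(\frac{wu}6-\frac1{24}\Big)\ge\frac{uf(5+4f)}{24}.$$

Put $k=h-f/2$. The right side of (8) is

$$\frac{4(3+f)k^2}{(4+f)^2}\ge\frac34\Big(1-\frac f4\Big)k^2\ge\frac{24}{17}\,u\Big(1-\frac f4\Big)k^2 .$$

Using (12), $m\ge3+f$ and $17/576>1/34$, it remains to prove

$$\frac{f(15+17f+4f^2)}{34}+\Big(1-\frac f4\Big)k^2\ge h^2d,\qquad\text{where }d=1+f-h. \tag{14}$$

If $k\le0$, then $h^2d\le f^2(1+f)/4$. This is at most the first term of (14), since $9f^2-17f-30\le0$ on $[0,7/3]$. If $k\ge0$, then

$$h^2d-\Big(1-\frac f4\Big)k^2=f\Big(h-\frac f4\Big)d+k^2\Big(\frac{3f}4-k\Big)\le\frac f4\Big(1+\frac{3f}4\Big)^2+\frac{f^3}{16}.$$

So (14) follows from $\frac{13}2+\frac{17}4f-\frac{93}{32}f^2\ge0$. This concave polynomial is positive at $0$ and equals $19/32$ at $7/3$.

*Case 5: $s>4$.* Here $w>4$, and $b>1/8$ by (5). So $L-s>1+d+2\sqrt{bw}>2+d$, and (6) gives $\mu L\le1+s/(2+d)$. Hence (7) holds if

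$$x\ge1-\frac2{(1+d)(2+d)} .$$

By (13) and $f\ge1+d$,

$$x\ge\frac{49}{108}\Big(1+\frac d4\Big)\Big(1-\frac d6\Big)^{-2}\ge\frac49+\frac d4 .$$

With $v=d+3/2$ we have $(1+d)(2+d)\le v^2$. The AM–GM inequality gives $v/4+2/v^2\ge3\cdot32^{-1/3}>5/9+3/8$, which is the required bound. $\square$

### A common construction for the lower bounds

A *phase* of score $\sigma\in(0,1)$ and mass $M$, played at scale $T$, consists of $\lceil TM/c\rceil$ rounds with constant advice. Its labels are independent, with the mean $\eta$ that corresponds to $\sigma$. A *sure phase* of mass $M$ consists of $\lceil TM\rceil$ positives, flagged by both experts.

Suppose that a predictor flags a realized fraction $x$ of a phase. Apply Azuma's inequality to $\sum(y_n-\eta)$ and $\sum\hat y_n(y_n-\eta)$. Except with probability $\exp(-\Omega(T^{1/3}))$, the phase adds

$$\sigma xM\ \text{ to the numerator and }\ (x+b\sigma)M\ \text{ to the denominator}, \tag{15}$$

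in units of $T$ and up to $O(T^{-1/3})$. A sure phase adds $M$ to both if it is flagged entirely, which maximizes the resulting measure.

Each adversary below uses a fixed finite collection of phases. To obtain almost sure statements, it repeats its strategy in epochs, with scale $T_k=k(1+n_k)$ in epoch $k$, where $n_k$ is the number of earlier rounds. The earlier rounds then contribute $o(T_k)$, while all denominators at the ends of phases are $\Omega(T_k)$. By the Borel–Cantelli lemma, almost surely $P_n\to\infty$, and the measures at the ends of the phases of epoch $k$ differ by $o(1)$ from the values computed with (15) for that epoch alone. It therefore suffices to calculate with (15).

### Proof of Proposition 2(ii)

Let $w$ attain the minimum in (3). Put $\sigma=w/L<1$ and $\theta=(w-1)/(w+1)$. Then

$$(L-1-w)\,\theta=2\sqrt{bw}. \tag{16}$$

The adversary starts with a phase of score $\sigma$ and mass $1$, flagged by expert 1 only. Let $x$ be the fraction flagged by the learner.

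*Suppose that $x\le\theta^2$.* We have $\theta\ge b\sigma$, since

$$L\theta-bw=w-(\sqrt{bw}-1)^2\ge0 .$$

The adversary adds a phase that neither expert flags. Its score is $\sigma'=\sigma\theta/(1+\theta)$, and its mass $M'$ satisfies $b\sigma'M'=\theta-b\sigma$. Expert 1 obtains $\sigma/(1+\theta)$. If the learner flags a fraction $x'$ of the new phase, it obtains

$$\frac{\sigma x+\sigma'x'M'}{x+\theta+x'M'}\le\max\Big\{\frac{\sigma x}{x+\theta},\ \sigma'\Big\}\le\frac{\sigma\theta}{1+\theta}.$$

The regret is at least $\sigma(1-\theta)/(1+\theta)=\sigma/w=\delta^\star$.

*Suppose that $x>\theta^2$.* Put $E=\theta\sqrt{bw}$. By (16), $(1-\sigma)E\ge b\sigma$. The adversary adds a sure phase of mass $E-b\sigma$. For expert 2,

$$L(1-F)=\frac{bw}E=\frac{\sqrt{bw}}\theta .$$

For the learner, $1-F\ge(b\sigma+(1-\sigma)x)/(E+x)$. This bound is nondecreasing in $x$ because $(1-\sigma)E\ge b\sigma$. Substituting $x=\theta^2$ and using (16) gives

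$$L(1-F)\ge\frac{(\sqrt{bw}+\theta)^2}{\theta(\sqrt{bw}+\theta)}=1+\frac{\sqrt{bw}}\theta .$$

The regret is again at least $1/L=\delta^\star$. For $N>2$, duplicate an expert. $\square$

### Proof of Corollary 3

Take any classifier and let $t$ be its measure. Apply the certificate with $z$ equal to its prediction and $\eta=\eta(X)$, and take expectations. The right side has expectation zero, so the randomized rule has measure at least $t-\delta^\star$.

Conversely, a fixed function of $\eta$ determines the fraction $x$ in the proof of Proposition 2(ii). The two phases chosen there, mixed in proportion to their lengths, form a distribution on which the gap is at least $\delta^\star$. $\square$

### Proof of Proposition 4

Play a phase of small score $\sigma$ and mass $1$ at scale $T$, with advice $(1,0)$. By (15), the learner's measure is $\sigma x/(x+b\sigma)+o(1)$, whose leading term is strictly increasing in $x$. Consistency therefore forces $x\to1$ in probability as $T\to\infty$.

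Now add a sure phase of mass $\sqrt\sigma-b\sigma$. Up to terms that vanish in probability, expert 2 obtains $1-b\sqrt\sigma$, and the learner obtains at most $(\sigma+\sqrt\sigma)/(1+\sqrt\sigma)=\sqrt\sigma$. It suffices to take $2\sqrt\sigma<\gamma$. $\square$

### Proof of Proposition 5

*(i)* For $k>0$, set

$$\xi=\min(1,k\sigma),\qquad\lambda(t)=4kt,\qquad g(t)=\frac{4kb}{k+b}\,t^2 .$$

Then $b(\lambda t-g)=kg$. If $k\sigma\le1$, the left side of (2) is $k\sigma^2$. This is at least $4kt(\sigma-t)_+$, because $(\sigma-2t)^2\ge0$. If $k\sigma>1$, the left side is $\sigma+g(k\sigma-1)\ge\sigma$, which suffices when $\lambda\le1$.

Thus (2) holds for $t\le t_0=\min(1,1/(4k))$. Since $G_t$ is nonincreasing in $t$, we may extend $g$ and $\lambda$ by their values at $t_0$. The coefficient $4kb/(k+b)$ takes every value in $(0,4b)$.

For $F_\beta$, choose $k=1-b$. Then $k\sigma=\eta\le1$, so no restriction on $t$ is needed. Proposition 1 gives both claims.

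*(ii)* Suppose that $g(t)\ge Ct^2$ for $t\le t_0$, where $C>16b$. Choose $C'\in(16b,C)$. Choose $\sigma_0\in(0,1)$ so small that $\sigma_0\le\min(t_0,8/C')$ and $C(1-\sigma_0)^2>C'$. Put $M_0=1$ and define

$$\sigma_j=\frac{C'}8\,\sigma_{j-1}^2,\qquad M_j=\frac{M_{j-1}}{b\sigma_j}\qquad(j\ge1).$$

The adversary plays phases $0,\dots,J$ with these scores and masses, where $J$ is fixed below. One expert flags the even phases and the other flags the odd phases.

Write $M_{-1}=b\sigma_0$, so that $M_{i-1}=b\sigma_iM_i\le\sigma_0M_i$ for all $i\ge0$. After phase $j\ge1$, the expert that flagged phase $j-1$ has numerator at least $\sigma_{j-1}M_{j-1}$. Its denominator is at most

$$\sum_{i=0}^{j-1}M_i+\sum_{i=0}^{j}b\sigma_iM_i\le\frac{2M_{j-1}}{1-\sigma_0}.$$

Hence $F^\star\ge(1-\sigma_0)\sigma_{j-1}/2$, and

$$g(F^\star)\ge\frac{C(1-\sigma_0)^2}{C'}\cdot2\sigma_j>2\sigma_j. \tag{17}$$

Let $A_j$ be the learner's numerator after phase $j$, and $x_j$ the fraction it flags in that phase. Suppose that its measure is at least $2\sigma_j$ after every phase $j=1,\dots,J$. Keeping only the last phase in the denominator gives

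$$A_j\ge2\sigma_j(x_j+b\sigma_j)M_j=2(A_j-A_{j-1})+2b\sigma_j^2M_j .$$

Therefore $A_j\le2A_{j-1}$ and $A_j\ge2b\sigma_j^2M_j$. By construction, $\sigma_j^2M_j=\frac{C'}{8b}\sigma_{j-1}^2M_{j-1}$. Since $A_0\le\sigma_0$,

$$2b\sigma_0^2\Big(\frac{C'}{8b}\Big)^J\le A_J\le2^J\sigma_0 .$$

As $C'>16b$, we can fix $J$ so large that this is false. The learner's measure is then below $2\sigma_j$ after some phase $j\le J$. By (17), it falls short of $g(F^\star)$ by a positive amount that does not depend on the learner or on the epoch. So $g$ is not attainable. $\square$

### Proof of Proposition 6

Put $t=R^\star(q_0)$ and $\varphi(q)=\max_i\,(r(i,q)-t\,\tau(i,q))$, so that $\varphi(q_0)=0$. Hannan's theorem (1957) states that, in a finite repeated game, some strategy earns an average payoff at least that of the best fixed action minus $o(1)$, almost surely. Applied to the payoff $r-t\tau$, it gives $\bar\tau_n(R_n-t)\ge\varphi(q_n)-o(1)$, where $\bar\tau_n\ge\tau_{\min}>0$ is the average duration.

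Thus $f(q)=t+\min(\varphi(q),0)/\tau_{\min}$ is continuous and attainable, and $f(q_0)=R^\star(q_0)$. An envelope that dominates all these functions dominates $R^\star$. $\square$
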